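\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\exc}{\operatorname{ex}}

\begin{document}

\title{Nesting the Shortest Programs of a Multiple}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the maximal overlap theorem for information distance, the programs that
compute a finite list from its various elements can share a common part,
with a logarithmic error. We study the error needed to make them initial
segments of one string. Let $X$ be a list of $m$ strings of length at most
$n$, and let $C$ be plain Kolmogorov complexity. We construct a string $p$
such that every element $x$ with $C(X|x)\ge 28\log mn+O(1)$ yields $X$ from
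the first $C(X|x)$ bits of $p$ and $\log\log n+O(\log m)$ further bits. The
previous bound was $O(\log mn)$. For pairs in which both elements satisfy the
hypothesis, the worst-case error is $\log\log n-\log\log\log n$ up to an
additive constant. For general $m$ the order $\log m+\log\log n$ is optimal
once $n$ exceeds a constant multiple of $\log m$. Without the hypothesis the
error can be $\Omega(\log n)$. For prefix complexity we give a version for
all lists, with a logarithmic error that does not depend on $n$.
\end{abstract}

\section{Introduction}\label{sect.intro}

Kolmogorov complexity tells us how many bits must be added to one object to
obtain another. Information distance \cite{BGLVZ98} rests on the discovery
that the same bits can serve in both directions. For example, let $x$ and $y$
be independent random strings with $|x|\le|y|$, and let $p$ be the bitwise
sum of $y$ and of $x$ padded with zeros. The holder of $x$ learns $y$ from
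$p$. The holder of $y$ learns $x$ from the first $|x|$ bits of $p$. Both read
the same message, and neither reads more than he lacks.

The same can be asked of a multiple, that is, a finite list of objects.
Several parties each hold one version of a document, and all of them want the
complete collection. Can one message be sent such that every party may stop
reading after as many bits as a message made for it alone would take? We
determine how many additional bits per party this requires in the worst case,
for parties that lack at least logarithmically many bits.

\subsection{Related Work}\label{sect.relwork}

Let $X=(x_1,\ldots,x_m)$ be a list of strings of length at most $n$. Write
$K$ for prefix complexity and $C$ for plain complexity. Let $E_{\min}$ and
$E_{\max}$ be the least and the greatest of the numbers $K(X|x_i)$, and let
$l=E_{\max}-E_{\min}$. Information distance for lists originates in
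\cite{Li08}. Vit\'anyi's maximal overlap theorem \cite[Theorem III.1]{Vi11}
provides one program of length
\begin{equation}\label{eq.vit}
E_{\min}+K(m,E_{\min},E_{\max})+\log m+O(1)
\end{equation}
that computes $X$ from every $x_i$, provided it is followed by $l$ bits that
may depend on $i$. Thus every element is given at least $E_{\max}$ bits,
however few it needs, and the last $l$ bits need not overlap at all. The
theorem extends the conversion theorem for pairs
\cite[Theorem 3.3]{BGLVZ98}. The error in that theorem is logarithmic too,
also for plain complexity \cite[Remark 3.5]{BGLVZ98}.

Later work reduced the error for one consequence of these theorems, namely
that a single program of about the \emph{greatest} of the $m$ optimal lengths
serves all elements. For plain complexity, with $m$ given, the error is at
most $\log m+O(1)$ \cite{Vi17}. For prefix complexity see \cite{BS18,Ba20}.
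Bauwens \cite{Ba20} shows that the error for a pair of $n$-bit strings is
$O(1)$ at distance at least $1.01\log n$, and can be $\Omega(\log\log n)$ at
smaller distances. For sets of $m$ strings of length $n$ he obtains
$O(\log m)$ when $E_{\max}\ge(5m)^m\log n$. These results do not say that an
element needing fewer bits can do with a part of the program.

The closest result to ours is Muchnik's theorem for several conditions
\cite{Mu02}; see \cite[Theorem 4]{MRS11} and the remark there on polynomially
many conditions. Applied to $X$ it gives a string $p$ with
\begin{equation}\label{eq.much}
C\bigl(X \,\big|\, x_i,\ \text{the first $C(X|x_i)$ bits of $p$}\bigr)
=O(\log mn)\qquad(1\le i\le m).
\end{equation}
We know of no earlier bound of smaller order, even for $m=2$. Muchnik's
theorem allows arbitrary conditions and also makes $p$ simple given $X$. We
use that the conditions are elements of $X$, and we make no claim about the
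simplicity of $p$.

\subsection{Results}

Theorem~\ref{theo.main} replaces the right-hand side of \eqref{eq.much} by
$\log\log n+O(\log m)$, for all $i$ with $C(X|x_i)\ge28\log mn+O(1)$. For
these elements it improves the maximal overlap theorem in three respects.
Each element is served at its own optimal length. Any two programs overlap in
all of the shorter one, up to the error. For fixed $m$ the error, which
includes everything that depends on $i$, is doubly logarithmic in $n$. For
pairs with both elements above the threshold, Theorem~\ref{theo.pairs} lowers
the error to $\log\log n-\log\log\log n+O(1)$.

Theorem~\ref{theo.lown} shows that the bound for pairs is optimal up to an
additive constant. Its examples have distance linear in $n$, where the
information distance itself is characterized with constant precision.
Theorem~\ref{theo.lowm} shows that a term of order $\log m$ is necessary when
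$n$ exceeds a constant multiple of $\log m$. Theorem~\ref{theo.threshold}
shows that a threshold of order $\log n$ is necessary.

These results concern plain complexity, as in \cite{Vi17,Mu02}. For the
self-delimiting programs of \cite{Vi11} we do not claim a doubly logarithmic
error. Theorem~\ref{theo.prefix} nests them for every list, with an error
logarithmic in $m$ and $E_{\max}$, and cuts the part that depends on $i$ from
$l$ bits to $\lceil\log(l+1)\rceil$ bits.

Several ingredients are borrowed. Decoding from an uncrowded hash value, and
excluding a string with too many crowded values because it would be too
simple, come from \cite{Mu02,BFL01,MRS11}. Removing randomness against an
adaptive adversary by determinacy is as in \cite{BBKTW94}. Two of the lower
bounds use the game method familiar from, for example, \cite{Ba20}, and one
step follows the degree bound for dispersers \cite{RT00}.
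Theorem~\ref{theo.prefix} refines the greedy coloring of
\cite{BGLVZ98,Vi11}. The main new ingredient is Lemma~\ref{lem.label}, which
for fixed $m$ makes logarithmically many hash values suffice.

\section{Preliminaries}\label{sect.prel}

{\bf Kolmogorov complexity:} Strings are binary and logarithms have base 2.
We write $|p|$ for the length of $p$ and $p[j]$ for its first $j$ bits. Fix a
universal plain machine $V$ and a universal prefix machine $U$, each of which
simulates any machine of its kind when a suitable fixed string is put before
the program. The least length of a program that makes $V$ output $x$ on input
$y$ is $C(x|y)$. For $U$ it is $K(x|y)$. Constants in $O(\cdot)$ depend only
on these machines. The standard facts we use are collected in the Appendix.

{\bf Lists:} As in \cite{Vi11}, a list $X=(x_1,\ldots,x_m)$ is sorted by
length and then lexicographically, and may contain repetitions. Throughout,
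$m\ge2$, the number $n\ge16$ bounds the lengths of the elements, and
\[
k_i=C(X|x_i).
\]

{\bf Nesting error:} The \emph{nesting error} of $X$ is
\[
\Delta(X)=\min_p\ \max_{1\le i\le m} C(X|x_i,p[k_i]),
\]
where $p$ ranges over the strings of length $\max_i k_i$.

\section{Nested Overlap}\label{sect.main}

\begin{theorem}\label{theo.main}
There is a constant $c_0$ with the following property. For every list $X$ of
$m$ strings of length at most $n$ there is a string $p$ of length
$\max_i k_i$ such that
\[
C(X|x_i,p[k_i])\le\log\log n+O(\log m)
\]
for every $i$ with $k_i\ge28\log mn+c_0$.
\end{theorem}

The numbers $k_i$ can only be approximated from above. Whenever a new bound
on one of them is found, we shall draw a few candidates for $p$. The
candidates drawn for the first $k_i$ to reach its true value must serve all
the other elements as well. There are too few candidates for failure at an
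element to be rare among the lists that contain this element. However, every
failure can be blamed either on that element or on the element for which the
candidates were drawn, in such a way that no element is blamed often. We
state this as a game.

The parameters are integers $m\ge2$ and $r\ge1$, a power of two
$N\ge\max\{m,2^8\}$, and a rational $\rho>0$ with
\begin{equation}\label{eq.param}
\rho\le(32m)^{-4},\qquad \rho^r\le N^{-48}.
\end{equation}
Put $R=2mr$ and $\theta=14\log N$. A set $F\subseteq\{0,1\}^j$ is
\emph{small} if $|F|\le\rho2^j$. A \emph{site} is a triple $s=(i,y,j)$ with
$1\le i\le m$, $y$ a string of length at most $N$, and $\theta\le j\le N$.
Its \emph{level} is $j$ and its \emph{cells} are the strings of length $j$.
Every site $s$ has a set $F_s$ of \emph{closed} cells, initially empty.

An adversary sees all that has happened and may stop at any time. In each
step it does one of two things.
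\begin{enumerate}
\item It closes more cells, at one or more sites, keeping every $F_s$ small.
\item It presents a new \emph{item} $u$. This consists of a list $X_u$ of $m$
strings of length at most $N$, a site called the \emph{owner} of $u$, and a
set $P_u\subseteq\{0,1\}^N$ with $|P_u|\ge2^{N-1}$. At most $2^N$ items are
presented.
\end{enumerate}
Every item must at once be given a \emph{label}, which is a sequence of $R$
strings from $P_u$. The item $u$ \emph{meets} the site $(i,y,j)$ if $y$ is
the $i$th element of $X_u$. For $F\subseteq\{0,1\}^j$, let $H(u,F)$ be the
number of terms $p$ of the label of $u$ with $p[j]\in F$.

\begin{lemma}\label{lem.label}
There is an algorithm that, given the parameters, labels the items and
irrevocably \emph{charges} some items to sites, so that after every step the
following hold.
\begin{enumerate}
\item[(i)] If $u$ meets $s$ and $H(u,F_s)\ge2r$, then $u$ has been charged to
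$s$ or to its owner.
\item[(ii)] If a site $s$ of level $j$ owns $a_s$ items, then the number of
items charged to $s$ is at most
\[
\frac{12\log N}{r}\,|F_s|+\frac{a_s}{N^2}+\frac{2^j}{N^3}.
\]
\end{enumerate}
\end{lemma}

The lemma is proved in Section~\ref{sect.label}.

\begin{IEEEproof}[Proof of Theorem~\ref{theo.main}]
Let $d\ge12$ be an integer, to be fixed below. The \emph{type} of a list $X$
of $m$ strings, the longest of which has length $n_X$, is $(m,\nu)$. Here
$\nu$ is the least integer such that
\[
\nu\ge4d\quad\text{and}\quad N=2^{2^\nu}\ge2^dm(n_X+1).
\]
There are at most $2^{N/2^d}$ lists of this type. If $d$ is large, then all
of them satisfy $C(X|x_i)\le2m(n_X+1)+O(1)\le N$.

For every type we run the algorithm of Lemma~\ref{lem.label} with
\[
r=12\log N,\qquad \rho=2^{-d}(32m)^{-4},
\]
which satisfy \eqref{eq.param}. We play the adversary. For every cell of
every site we keep a queue of lists, initially empty. Put $M=2mR/\rho$.

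Enumerate without repetition the triples $(X,i,j)$ such that $X$ has the
given type, $\theta\le j\le N$, and $C(X|x_i)\le j$. There are at most
$N^22^{N/2^d}\le2^N$ of them. When $(X,i,j)$ appears, do the following with
$s=(i,x_i,j)$.
\begin{enumerate}
\item Present the triple as an item $u$ with list $X$, owner $s$, and
$P_u=\{0,1\}^N$.
\item For every $i'$ for which an item $(X,i',j')$ has been presented, take
the one with least $j'$. For every term $p$ of its label, append $X$ to the
queue of the cell $p[j]$ of $s$.
\item Close the cells of $s$ whose queues have at least $M$ entries.
\end{enumerate}
A site $s$ of level $j$ owns $a_s<2^{j+1}$ items, and its queues have at most
$mRa_s$ entries altogether. Hence $|F_s|\le\rho a_s/2\le\rho2^j$, and our
moves are legal. By Lemma~\ref{lem.label}(ii) and $N\ge2^dm$, the number of
items charged to $s$ is at most
\begin{equation}\label{eq.charge}
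\frac{2^{-d}a_s}{m}+\frac{2^j}{N^3}.
\end{equation}

\begin{claim}\label{claim.short}
Let $d$ be large enough. If an item with list $X$ is charged to a site
$(i,y,j)$, then $C(X|y)<j$.
\end{claim}
\begin{IEEEproof}
Given $d,y,j$, run the games of all types in parallel, and enumerate the
lists of the items charged to sites of the form $(i,y,j)$. To count them we
sum \eqref{eq.charge} over all $i$ and all types. Fewer than $2^{j+1}$ lists
satisfy $C(X|y)\le j$. Each has a single type $(m,\nu)$ and gives rise to at
most $m$ items owned by these sites. So the first terms sum to at most
$2^{j+1-d}$. For each $N$ there are at most $N^2$ pairs $(m,i)$. So the second
terms sum to at most $2^j\sum_N1/N\le2^{j+1-d}$.

We therefore enumerate at most $2^{j+2-d}$ lists, and $j\ge\theta>d$. By
\eqref{eq.index}, each of them satisfies
$C(X|y)\le j-d+2\log d+O(1)$, where the constant does not depend on $d$. This
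is less than $j$ for large $d$.
\end{IEEEproof}

Fix such a $d$, and let $X$ be the list in the theorem. By the minimality of
$\nu$ we have $\log N\le2\log mn+O(1)$. Hence $\theta\le28\log mn+c_0$ for a
suitable constant $c_0$. Let $I=\{i:k_i\ge\theta\}$, which we may assume to
be nonempty, and let $s_i=(i,x_i,k_i)$ for $i\in I$.

Among the triples $(X,i,k_i)$ with $i\in I$, let $u=(X,i_0,k_{i_0})$ be the
first to appear. No triple $(X,i_0,j')$ with $j'<k_{i_0}$ ever appears. So
for every $i\in I$, the label of $u$ is used in step 2 when $(X,i,k_i)$
appears. That is, for every term $p$ of this label, $X$ is in the queue of
the cell $p[k_i]$ of $s_i$.

By Claim~\ref{claim.short}, the item $u$ is never charged to any of the sites
$s_i$, and these include its owner. By Lemma~\ref{lem.label}(i), we have
$H(u,F_{s_i})<2r$ for every $i\in I$ at the end of the game. The label has
$2mr$ terms. Hence it has a term $p$ such that, for every $i\in I$, the cell
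$p[k_i]$ of $s_i$ is never closed. The queues of these cells contain $X$ and
have fewer than $M$ entries.

Given $x_i$ and $p[k_i]$, describe $X$ by self-delimiting codes of $m$ and
$i$, followed by a position of $X$ in the queue, written in exactly
$\lceil\log M\rceil$ bits. Since $M=2^\nu\cdot48m^2\cdot2^d(32m)^4$, the
length of the last field and $m$ determine $\nu$. The length of $p[k_i]$
gives $k_i$. So the decoder can run the right game and wait for the entry.
The description has $\nu+O(\log m)\le\log\log n+O(\log m)$ bits. Finally, cut
$p$ to length $\max_ik_i$.
\end{IEEEproof}

Making the description self-delimiting, and putting it in front of $p[k_i]$,
gives the result in the form of the maximal overlap theorem.

\begin{corollary}\label{cor.programs}
\rm
With $X$ and $p$ as in Theorem~\ref{theo.main}, for every $i$ with
$k_i\ge28\log mn+c_0$ there is a string $q_i$ of length at most
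$\log\log n+O(\log m+\log\log\log n)$ such that $V(q_i\,p[k_i],x_i)=X$.
\end{corollary}

In a pair, the element whose complexity settles last needs only one of the
candidates. This allows shorter labels. We take $c_0$ large enough for the
next theorem as well.

\begin{theorem}\label{theo.pairs}
Let $X$ be a pair of strings of length at most $n$ with
$k_1,k_2\ge28\log2n+c_0$. Then
\[
\Delta(X)\le\log\log n-\log\log\log n+O(1).
\]
\end{theorem}
\begin{IEEEproof}
Use the types $(2,\nu)$ and the triples of the previous proof, now with
\[
r=2^{\nu-\lfloor\log\nu\rfloor+7},\qquad \rho=2^{-\lfloor\nu/2\rfloor},
\qquad R=4r.
\]
Since $\nu\ge48$, we have $\rho\le64^{-4}$ and
$r\lfloor\nu/2\rfloor\ge(2^{\nu+7}/\nu)(3\nu/8)=48\log N$. So
\eqref{eq.param} holds. Every cell has two queues, a \emph{home} queue and a
\emph{guest} queue. When $(X,i,j)$ appears, do the following with
$s=(i,x_i,j)$.
\begin{enumerate}
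\item Present the triple as an item $u$ with list $X$ and owner $s$. Let
$P_u$ consist of the $p\in\{0,1\}^N$ for which the home queue of the cell
$p[j]$ of $s$ has fewer than $4R$ entries. For every term $p$ of the label of
$u$, append $X$ to the home queue of $p[j]$.
\item If an item $(X,3-i,j')$ has been presented, take the one with least
$j'$. If its label has a term $p$ with $p[j]\notin F_s$, take the first such
term and append $X$ to the guest queue of the cell $p[j]$ of $s$.
\item Close the cells of $s$ whose guest queues have $2/\rho$ entries.
\end{enumerate}
The home queues of $s$ have fewer than $R2^{j+1}$ entries altogether, so
$|P_u|\ge2^{N-1}$. The guest queues have at most $a_s$ entries altogether, so
$|F_s|\le\rho a_s/2$. Thus the moves are legal. No queue ever has more than
$5R<32r$ entries. Since $\nu\ge4d\ge48$,
\[
\frac{12\log N}{r}\,|F_s|\le\frac{\nu\rho a_s}{2}\le\frac{2^{-d}a_s}{4}.
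\]
Hence \eqref{eq.charge} holds, and so does Claim~\ref{claim.short}.

Suppose that $u=(X,1,k_1)$ appears before $(X,2,k_2)$; the other case is
symmetric. When $(X,2,k_2)$ appears, step 2 examines the label of $u$. As
before, fewer than $2r$ of its $4r$ terms lie in closed cells of
$(2,x_2,k_2)$, so step 2 selects a term $p$. Then $X$ is in the home queue of
$p[k_1]$ at $(1,x_1,k_1)$ and in the guest queue of $p[k_2]$ at
$(2,x_2,k_2)$.

Given $x_i$ and $p[k_i]$, describe $X$ by $i$, the kind of queue, the parity
of $\nu$, and a position in the queue written in exactly $\log r+5$ bits. The
function $\nu-\lfloor\log\nu\rfloor$ takes each value at most twice, and then
at consecutive arguments. So the decoder can recover $\nu$ and run the game.
Since $\nu\le\log\log n+O(1)$, we have
$\log r\le\log\log n-\log\log\log n+O(1)$.
\end{IEEEproof}

\section{On-Line Labeling}\label{sect.label}

We prove Lemma~\ref{lem.label}. Put $D=N^{12}$, and say that $F$
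\emph{blocks} $u$ if $H(u,F)\ge r$. The items of each owner are placed, as
they arrive, in \emph{bundles} of $D$ items; the last bundle of an owner may
be incomplete. The bundles of all owners are numbered together, in the order
in which they receive their first item. We identify them with the members of
${\cal B}=\{1,\ldots,2^N\}$. Numbers not yet used stand for empty bundles.

The \emph{excess} at level $j$ of a set $S$ of labeled items is
\[
\exc_j(S)=\max_F\Bigl(|\{u\in S:F\text{ blocks }u\}|-\frac6r|F|\Bigr),
\]
where $F$ ranges over the small subsets of $\{0,1\}^j$. It is nonnegative,
since $F$ may be empty, and it does not decrease when $S$ grows. For a site
$s$ of level $j$ and $T\subseteq{\cal B}$, let $\exc_s(T)$ be the excess at
level $j$ of the set of items that meet $s$ and currently lie in bundles of
$T$.

\begin{claim}\label{claim.labels}
An algorithm can choose the labels so that (a) on arrival, no item is blocked
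by the set $F_s$ of a site $s$ that it meets, and (b) at all times,
\[
\sum_s\exc_s(T)\le2N^3|T|\qquad\text{for every }T\subseteq{\cal B}.
\]
\end{claim}
\begin{IEEEproof}
The game is finite and has perfect information, and the goal (a), (b) is
decidable. It suffices to give a randomized strategy that reaches the goal
with positive probability against every deterministic adversary. Then the
adversary has no winning strategy, so the labeler has one, and exhaustive
search finds it.

Suppose that the $R$ terms of a label are drawn independently and uniformly
from $P_u$. By \eqref{eq.param}, a small set $F\subseteq\{0,1\}^j$ of density
$\mu=|F|/2^j$ blocks $u$ with probability at most
\[
\binom Rr(2\mu)^r\le(11m\mu)^r\le2^{-r}\mu^{3r/4}\le\frac{\mu^{r/2}}{2D}.
\]
An item meets at most $N^2$ sites, so it satisfies (a) with probability at
least $1/2$. Our strategy draws from this distribution conditioned on (a).
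Whatever the history, every fixed small set $F$ of density $\mu$ then
satisfies
\begin{equation}\label{eq.block}
\Pr[F\text{ blocks }u]\le\mu^{r/2}/D.
\end{equation}

Fix an adversary, a nonempty $T\subseteq{\cal B}$, a position $i$, and a
level $j$. Let $W$ be the value of $\sum_y\exc_{(i,y,j)}(T)$ at the end of
the game. At most $Q=D|T|$ items enter bundles of $T$. Group them by the
$i$th elements of their lists, and number the groups $1,\ldots,Q$ in order of
first appearance; some groups may remain empty. Whether an item enters a
bundle of $T$, and which group it joins, are determined before its label is
drawn.

For a nonempty small set $F$ of density $\mu$ put $z(F)=\mu^{-r/2}\ge2$, and
put $z(\emptyset)=2$. For a tuple $(A_1,\ldots,A_Q)$ of small subsets of
$\{0,1\}^j$, let $b_g$ be the number of items of group $g$ blocked by $A_g$.
Then
\begin{equation}\label{eq.moment}
2^W\le\sum_{(A_1,\ldots,A_Q)}\ \prod_{g=1}^Q z(A_g)^{\,b_g-6|A_g|/r}.
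\end{equation}
Indeed, in a term where every $A_g$ attains the excess of its group, the
exponents are nonnegative and sum to $W$.

Fix a tuple. By \eqref{eq.block}, each of the at most $Q$ items multiplies
$\prod_gz(A_g)^{b_g}$ by a factor whose expectation, given the history, is at
most $1+1/D$. So this product has expectation at most $(1+1/D)^Q$. Next, with
$\mu=f/2^j\le\rho$ we have
$\binom{2^j}{f}\mu^{3f}\le(e\mu^2)^f\le\mu^f\le2^{-j}f\rho^{f-1}$. Therefore
\[
\sum_{F\text{ small}}z(F)^{-6|F|/r}
\le1+2^{-j}\sum_{f\ge1}f\rho^{f-1}\le1+2^{1-j}\le1+\frac1D.
\]
By \eqref{eq.moment}, the expectation of $2^W$ is at most
$(1+1/D)^{2Q}<8^{|T|}$. By Markov's inequality, $W>2N|T|$ has probability at
most $2^{(3-2N)|T|}$.

There are at most $N^2$ pairs $(i,j)$, and at most $2^{Nt}$ sets $T$ of size
$t$. The probability that $W>2N|T|$ for some $T,i,j$ is thus at most
\[
N^2\sum_{t\ge1}2^{(3-N)t}\le N^22^{4-N}<1.
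\]
If this does not happen, then summing over $(i,j)$ gives (b) at the end of
the game. Since excesses never decrease, (b) then holds at all times.
\end{IEEEproof}

We use these labels and turn to the charges. At a given time, a set
$T\subseteq{\cal B}$ \emph{overloads} a site $s$ of level $j$ if
$\exc_s(T)>2^j/N^5$. An item in a bundle of $T$ is \emph{$T$-exposed} if it
meets a site $s$ that $T$ overloads, and is blocked by $F_s$. Both properties
persist when $T$ grows and when time passes.

If $T$ overloads $s$, then $6|F_s|/r\le2^j<N^5\exc_s(T)$. By the definition
of excess, $F_s$ then blocks at most $(1+N^5)\exc_s(T)$ of the items in
bundles of $T$ that meet $s$. By Claim~\ref{claim.labels}(b),
\begin{equation}\label{eq.exposed}
\text{at most $4N^8|T|$ items are $T$-exposed.}
\end{equation}

After step $t$, define $T_0(t)={\cal B}$, and let $T_{\lambda+1}(t)$ consist
of the bundles of $T_\lambda(t)$ that contain more than $8N^8$ items that are
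$T_\lambda(t)$-exposed. By \eqref{eq.exposed}, each of these sets is at most
half as large as its predecessor, so $T_{N+1}(t)=\emptyset$. By persistence
and induction on $\lambda$, we have $T_\lambda(t)\subseteq T_\lambda(t+1)$.
The \emph{rank} of a bundle at time $t$ is the greatest $\lambda$ for which
it belongs to $T_\lambda(t)$.

After every step $t$ the algorithm applies two rules, in this order.

{\em Rule 1.} If the bundle of $u$ has rank $\lambda$ and $u$ is
$T_\lambda(t)$-exposed, then charge $u$ to its owner.

{\em Rule 2.} If $u$ meets $s$, if $H(u,F_s)\ge2r$, and if Rule 1 has not so
far charged $u$, then charge $u$ to $s$.

Both rules are effective, and they ensure part (i) of the lemma. It remains
to count.

\begin{claim}\label{claim.rule1}
Rule 1 charges at most $N^{10}$ items of each bundle.
\end{claim}
\begin{IEEEproof}
Consider the times $t$ at which the bundle has rank $\lambda$. At each of
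them it has at most $8N^8$ items that are $T_\lambda(t)$-exposed, since it is
not in $T_{\lambda+1}(t)$. These sets of items increase with $t$, so their
union also has at most $8N^8$ members. There are $N+1$ ranks, and
$8N^8(N+1)\le N^{10}$.
\end{IEEEproof}

\begin{claim}\label{claim.rule2}
Up to any time, Rule 2 charges at most
$(12\log N)|F_s|/r+(N+2)2^j/N^5$ items to a site $s$ of level $j$.
\end{claim}
\begin{IEEEproof}
Let $\lambda(t)$ be the least $\lambda$ such that $T_\lambda(t)$ does not
overload $s$ at time $t$. This number is nondecreasing in $t$ and at most
$N+1$. Divide the time so far into \emph{epochs}, the maximal intervals on
which $\lambda(t)$ is constant. Number them $1,\ldots,L$, where $L\le N+2$.
Let $G_\alpha$ be the set of items that meet $s$ and lie in bundles of
$T_{\lambda(t)}(t)$ at the last time $t$ of epoch $\alpha$. Then
\begin{equation}\label{eq.epoch}
\exc_j(G_\alpha)\le2^j/N^5.
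\end{equation}

If $2^v$ is the greatest power of two dividing $\alpha$, let the
\emph{window} of $\alpha$ consist of the epochs with numbers strictly between
$\alpha-2^v$ and $\alpha+2^v$. Let $F^\alpha\subseteq F_s$ be the set of
cells of $s$ closed during this window. Windows with the same $v$ are
disjoint, and $v$ takes at most $1+\log L\le2\log N$ values. Hence
\begin{equation}\label{eq.windows}
\sum_{\alpha=1}^L|F^\alpha|\le(2\log N)|F_s|.
\end{equation}

Suppose that Rule 2 charges $u$ to $s$ at time $t_2$. Let $t_1\le t_2$ be the
first time at which $u$ is blocked by $F_s$. By Claim~\ref{claim.labels}(a),
$u$ arrived before $t_1$. So $H(u,F_s)<r$ at time $t_1-1$, while
$H(u,F_s)\ge2r$ at time $t_2$. Therefore the cells of $s$ closed during
$[t_1,t_2]$ block $u$ by themselves.

Let $t\in[t_1,t_2]$, and let $\lambda$ be the rank of the bundle of $u$ at
time $t$. Then $u$ is blocked by $F_s$ but is not charged by Rule 1. So
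$T_\lambda(t)$ does not overload $s$. This gives $\lambda\ge\lambda(t)$, and
the bundle lies in $T_{\lambda(t)}(t)$. It follows that $u\in G_\alpha$ for
every epoch $\alpha$ that intersects $[t_1,t_2]$.

The numbers of these epochs form an interval. Choose $\alpha$ in this
interval divisible by the greatest possible power of two, say $2^v$. The
numbers $\alpha\pm2^v$ are divisible by $2^{v+1}$, so they are outside the
interval. Thus the window of $\alpha$ contains $[t_1,t_2]$. We have found an
$\alpha$ such that $u\in G_\alpha$ and $F^\alpha$ blocks $u$.

Each $F^\alpha$ is small. By \eqref{eq.epoch}, it blocks at most
$6|F^\alpha|/r+2^j/N^5$ members of $G_\alpha$. Sum over $\alpha$ and use
\eqref{eq.windows}.
\end{IEEEproof}

By Claim~\ref{claim.rule1}, Rule 1 charges at most
$N^{10}\lceil a_s/D\rceil\le a_s/N^2+N^{10}$ items to $s$. Since
$2^j\ge N^{14}$, we have $N^{10}+(N+2)2^j/N^5\le2^j/N^3$. Together with
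Claim~\ref{claim.rule2} this gives part (ii), and Lemma~\ref{lem.label} is
proved.

\section{Optimality}\label{sect.opt}

We treat in turn the dependence on $n$, the dependence on $m$, and the
threshold. Notation introduced in a proof is local to that proof.

\begin{theorem}\label{theo.lown}
For every large enough $n$ there is a pair $X$ of strings of length $n$ with
$k_1,k_2\ge n/3$ and
\[
\Delta(X)\ge\log\log n-\log\log\log n-O(1).
\]
\end{theorem}
\begin{IEEEproof}
Let $g\ge3$ be a constant, to be fixed below, and let $n$ be large in terms
of $g$. Let $R$ be the greatest power of two not exceeding
$\log n/(2\log\log n)$, and put
\[
c=\log R-g-5,\qquad h=R\log R+2.
\]
Then $2^h\le4\sqrt n$ and $h\ge2g$. Assume that $\Delta(X)\le c$ for all
pairs of $n$-bit strings with $k_1,k_2\ge n/3$. We derive a contradiction.

Consider the pairs $X=(x,y)$ with $x\in A=0\{0,1\}^{n-1}$ and
$y\in B_0=1\{0,1\}^{n-1}$. For large $g$ they all satisfy $C(X|y)\le n+g$.
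Enumerate all true upper bounds on conditional complexities. A string $q$
with $n-g\le|q|\le n+g$ becomes a \emph{candidate} of $X$ when we find that
$C(X|y,q)\le c$. The pair is \emph{discarded} when we find that $C(X|y)<n-g$.
It is \emph{light} as long as it is not discarded and has at most $R$
candidates.

The pairs containing a given $y$ have fewer than
$2^{n+g+1}2^{c+1}=R2^{n-3}$ candidates in total, and fewer than $2^{n-3}$ of
them are discarded. So at least half of them are light at all times. The
\emph{score} of $y$ is the current total of these candidates and discards. It
is always below $(R+1)2^{n-3}$.

We perform rounds $t=0,\ldots,\lfloor n/2\rfloor-1$. Round $t$ starts with a
set $B_t\subseteq B_0$ of size $2^{n-1-t}$, and has level $j=n-1-t-h$. Note
that $n/3\le j-g$ and $j+g\le n-g$.

At the start of the round at least half of the pairs in $A\times B_t$ are
light. So at least a third of the $x\in A$ belong to at least $|B_t|/4$ of
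these light pairs. Fix such an $x$. A random subset $F$ of $\{0,1\}^{j-g}$ of
size $f=2^{j-g+1}/R\ge2R$ contains any given set of at most $R$ strings with
probability at least $((f-R)/2^{j-g})^R\ge R^{-R}$. Hence there are a set $F$
of size $f$ and $|B_t|R^{-R}/4=2^j$ light pairs $(x,y)$ with $y\in B_t$, all
of whose current candidates $q$ have $q[j-g]\in F$. For every such $x$ we find
$F$ and these $2^j$ pairs by search, and \emph{select} the pairs.

We then continue the enumeration until every selected pair $X=(x,y)$ is
settled in one of three ways:
\begin{enumerate}
\item it is discarded;
\item we have found that $C(X|x)<j-g$;
\item we have found that $C(X|x,q[\ell])\le c$ for a candidate $q$ of $X$ and
some $\ell\in[j-g,j+g]$.
\end{enumerate}
Finally, $B_{t+1}$ is the half of $B_t$ with the highest scores, ties being
broken lexicographically.

The procedure is computable from $n=|x|$ and $g$, and different rounds have
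different levels. By \eqref{eq.index}, a pair selected at level $j$ satisfies
$C(X|x)\le j+2\log g+O(1)$. Fix $g$ so that this is at most $j+g$. Then every
round ends. Indeed, if a selected pair is never settled in the first or second
way, then $k_1\in[j-g,j+g]$ and $k_2\in[n-g,n+g]$. By our assumption
$\Delta(X)\le c$, and a string witnessing this settles $X$ in the third way.

For a fixed $x$, fewer than $2^{j-g}\le2^{j-3}$ selected pairs are settled in
the second way. If a pair is settled in the third way by a candidate known at
the start of the round, then $q[\ell]$ extends a member of $F$. There are at
most $f2^{2g+1}2^{c+1}=2^{j-2}$ such pairs. So at least $2^{j-1}$ of the
pairs selected for $x$ are discarded or get a new candidate during the round.
The average score over $B_t$ therefore rises by at least
\[
\frac{|A|}{3}\cdot\frac{2^{j-1}}{|B_t|}\ge2^{n-h-4}\ge\frac{2^{n-6}}{\sqrt n}.
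\]
Passing to $B_{t+1}$ does not lower the average. After the last round some
score is at least $\lfloor n/2\rfloor2^{n-6}/\sqrt n$. For large $n$ this
exceeds $(R+1)2^{n-3}$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{theo.lowm}
There is a constant $c_1$ such that for all $m\ge4$ and $n\ge c_1\log m$
there is a list $X$ of $m$ strings of length $n$ with all $k_i\ge n/2$ and
\[
\Delta(X)\ge\tfrac12\log m-O(\log\log m).
\]
\end{theorem}
\begin{IEEEproof}
Let $h=\lfloor\log(m-2)\rfloor$. For $w\in\{0,1\}^h$ put $y_w=0w10^{n-h-2}$,
and write $y$ for $y_{0^h}$. Each $y_w$ determines $n$, $h$, and $w$. Take
$z',z''$ of length $n-1$ with $C(z'z'')\ge2n-2$. Let $X$ consist of $1z'$,
$1z''$, all the $y_w$, and enough copies of $y$ to make $m$ elements. Since
$z'z''$ can be found from $X$ and one bit, we have $2n-2\le n+k_i+O(\log n)$.
So $k_i\ge n/2\ge h$ for all $i$ if $c_1$ is large.

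Let $p$ witness $\delta=\Delta(X)$. Put $w=p[h]$, $k=C(X|y)$, and
$k'=C(X|y_w)$. From $y_w$ and the last $k-h$ bits of $p[k]$ we obtain $y$ and
$p[k]$. From $y$ and $p[k']$ we obtain $y_w$. In both cases at most $\delta$
more bits give $X$. Hence
\begin{align*}
k'&\le k-h+\delta+O(\log(\delta+2)),\\
k&\le k'+\delta+O(\log(\delta+2)).
\end{align*}
Adding these gives $h\le2\delta+O(\log(\delta+2))$, and the theorem follows.
\end{IEEEproof}

\begin{corollary}\label{cor.tight}
\rm
Let $\Delta(m,n)$ be the maximum of $\Delta(X)$ over the lists of $m$ strings
of length at most $n$ with all $k_i\ge28\log mn+c_0$. There is a constant
$c_2$ such that for $n\ge c_2\log m$,
\begin{align*}
\Delta(2,n)&=\log\log n-\log\log\log n+O(1),\\
\Delta(m,n)&=\Theta(\log m+\log\log n).
\end{align*}
For every fixed $m$ we have $\Delta(m,n)=(1+o(1))\log\log n$ as $n\to\infty$.
\end{corollary}
\begin{IEEEproof}
The upper bounds are Theorems~\ref{theo.main} and~\ref{theo.pairs}. Let
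$X=(x,y)$ be the pair of Theorem~\ref{theo.lown}, and let
$X'=(x,\ldots,x,y)$ have $m$ elements. The complexities of $X$ and $X'$ given
the same element differ by $O(\log m)$. So $O(\log m)$ bits convert between
the corresponding prefixes of a witness for $X'$, padded if necessary. This
gives
\[
\Delta(X')\ge\Delta(X)-O(\log m)\ge\log\log n-\log\log\log n-O(\log m).
\]
If $c_2$ is large, then $X'$ and the list of Theorem~\ref{theo.lowm} are
above the threshold. The displayed bound settles the case of fixed $m$. In
general, the greater of this bound and that of Theorem~\ref{theo.lowm} is
$\Omega(\log m+\log\log n)$.
\end{IEEEproof}

\begin{theorem}\label{theo.threshold}
For every large enough $n$ there is a pair $X$ of strings of length $n$ for
which $\Delta(X)$, $k_1$, and $k_2$ are all at least
$\frac1{10}\log n-O(1)$.
\end{theorem}
\begin{IEEEproof}
Every pair has $\Delta(X)\le\min\{k_1,k_2\}+O(1)$: let $p$ be a shortest
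program for the element with the greater $k_i$, and let the other element
ignore $p$. So it suffices to make $\Delta(X)$ large. Let $g\ge3$ be a large
constant, and put
\[
j=\lfloor\tfrac15\log n\rfloor,\qquad c=\lfloor j/2\rfloor-2g-3,\qquad
S=2^{2j+g+2}.
\]
Assume that $\Delta(X)\le c$ for all pairs of $n$-bit strings.

Let $A_0=0\{0,1\}^{n-1}$, and let $B$ consist of the first $2^j$ strings of
$1\{0,1\}^{n-1}$. All $X=(x,y)\in A_0\times B$ satisfy $C(X|x)\le j+g$.
Enumerate the true upper bounds on complexities. The \emph{record} of $x$
consists of the $y\in B$ for which $C(X|x)<j-g$ has been found, together with
the $(y,q)$ with $y\in B$ and $j-g\le|q|\le j+g$ for which $C(X|x,q)\le c$
has been found. Records are growing subsets of a fixed set of size at most
$S$. A record has fewer than $2^{j-g}$ entries of the first kind, and fewer
than $2^{j+g+c+2}$ of the second. So some $y\in B$ is not an entry of the
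first kind, and occurs in at most $2^{g+c+3}$ entries $(y,q)$.

We perform $S+1$ rounds. Round $t$ starts with a set $A_t$ whose size is a
power of two. Select $2^k=|A_t|/2^S$ members of $A_t$ with the same record,
and choose $y$ for this record as above. Let $P$ be the set of strings $q$
that occur with $y$ in the record. Wait until, for each selected $x$ and
$X=(x,y)$, one of the following has happened:
\begin{enumerate}
\item the record of $x$ has grown;
\item we have found that $C(X|y)<k-g$;
\item we have found that $C(X|y,q')\le c$ for an extension $q'$ of a member
of $P$ with $|q'|\le k+g$.
\end{enumerate}
The last two cases cover at most
\[
2^{k-g}+2^{g+c+3}\,2^{k-j+2g+1}\,2^{c+1}\le2^{k-g}+2^{k-g-1}<2^{k-1}
\]
strings $x$. Let $A_{t+1}$ consist of $2^{k-1}$ selected strings whose
records have grown.

Each round lowers $k$ by $S+1$, and $(S+1)^2=O(n^{4/5})$. So $k\ge n/2$
throughout. By \eqref{eq.index}, the selected pairs satisfy $C(X|y)\le k+g$
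if $g$ is large. Every round ends. Indeed, if neither of the first two cases
ever occurs for $x$, then $k_1\in[j-g,j+g]$ and $k_2\in[k-g,k+g]$. A witness
$p$ of $\Delta(X)\le c$ then has $p[k_1]\in P$, because the record does not
grow, and $q'=p$ gives the third case. So after $S+1$ rounds some record has
grown $S+1$ times, which is impossible.
\end{IEEEproof}

Thus the factor 28 in the threshold cannot be replaced by a constant below
$1/10$. We have not determined its best value.

\section{Prefix Programs}\label{sect.prefix}

We return to the setting and the notation of \eqref{eq.vit}. The next theorem
has no threshold, and the lengths of the elements play no role in it.

\begin{theorem}\label{theo.prefix}
Let $X$ be a list of $m$ strings, and let $b=\lfloor\log(m(ml+1))\rfloor+1$.
There are a string $q$ of length $K(m,E_{\min},E_{\max})+O(1)$, a string $p$,
and strings $w_1,\ldots,w_m$ of length $\lceil\log(l+1)\rceil$, such that
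\[
U\bigl(q\,w_i\,p[K(X|x_i)+b],\ x_i\bigr)=X\qquad(1\le i\le m).
\]
\end{theorem}
\begin{IEEEproof}
Regard $m$, $E_{\min}$, and $E_{\max}$ as given numbers, and approximate $K$
from above. A list $Y=(y_1,\ldots,y_m)$ becomes active when all current
bounds on $K(Y|y_i)$ are at most $E_{\max}$. Its \emph{profile} is then
$(j_1,\ldots,j_m)$, where $j_i$ is the greater of $E_{\min}$ and the current
bound on $K(Y|y_i)$. A list has at most $ml+1$ successive profiles.

We keep a table indexed by pairs of strings, initially vacant. Whenever $Y$
gets a new profile, choose the first $p\in\{0,1\}^{E_{\max}+b}$ for which all
entries $(y_i,p[j_i+b])$ are vacant, and write $Y$ in them. To see that $p$
exists, fix $y$ and $j$. The entries $(y,v)$ with $|v|=j+b$ hold only lists
with $K(Y|y)\le j$. There are at most $2^j$ such lists, and each fills at most
$ml+1$ of these entries. So every $i$ rules out a fraction at most
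$(ml+1)2^{-b}<1/m$ of the strings $p$.

The last profile of $X$ has $j_i=K(X|x_i)$. Let $p$ be the string chosen for
it, and let $w_i$ encode $j_i-E_{\min}$. The program $q$ supplies the three
given numbers, reads $w_i$, reads a string $v$ of $j_i+b$ more bits, and
waits until the entry $(x_i,v)$ is filled. It outputs that entry.
\end{IEEEproof}

The program for $x_i$ exceeds $K(X|x_i)$ by
$K(m,E_{\min},E_{\max})+2\log m+2\log(l+1)+O(1)$ bits at most. Compared with
\cite[Theorem III.1]{Vi11}, it saves $E_{\max}-K(X|x_i)$ bits and spends at
most $\log m+2\log(l+1)+O(1)$ more.

\section{Appendix: Counting and Describing}\label{sect.app}

The following facts are standard; see \cite{LV08}. The relations
$C(x|y)\le j$ and $K(x|y)\le j$ are computably enumerable. For given $y$ and
$j$, fewer than $2^{j+1}$ objects $x$ satisfy $C(x|y)\le j$, and at most
$2^j$ satisfy $K(x|y)\le j$. A string of length $a$ has a self-delimiting
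code of length $a+O(\log(a+2))$. In a plain description made of several
fields, the last field need not be self-delimiting, and the decoder learns
its length.

In particular, suppose that an algorithm, given a string $y$ and integers
$d\ge2$ and $j\ge0$, enumerates at most $2^j$ objects. Then each of these
objects $x$ satisfies
\begin{equation}\label{eq.index}
C(x|y)\le j+2\log d+O(1),
\end{equation}
where the constant depends on the algorithm but not on $d,y,j$. The
description is a self-delimiting code of $d$, followed by the index of $x$ in
the enumeration written in exactly $j$ bits.

\end{document}
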